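\documentclass{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\hh}{\mathcal{H}}
\newcommand{\vv}{\mathcal{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hgamma}{\hat\gamma}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\half}{\lfloor n/2\rfloor}

\title{Efficiency of Minimax Linear Estimation by Orthogonal Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Balancing weights carry the outcomes of a treated group over to a target population.
Hirshberg, Maleki and Zubizarreta proved that when the weights are minimax over the unit ball
of a reproducing kernel Hilbert space, the weighted mean is asymptotically linear with the
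efficient influence function. We give a short, self-contained proof. One Pythagorean identity
accounts for both the bias of the estimator and the error of its weights, and the two terms in
this identity are bounded by second moment calculations. The proof uses no spectral theory,
operator concentration or empirical process theory. It also gives a stronger theorem: the
embedding and excess smoothness assumptions are dropped, the inverse propensity weight need only
be square integrable, and the remainder is negligible in mean square.
\end{abstract}

\section{Introduction}

In an observational study, the units that receive a treatment seldom resemble the population for
which we would like to evaluate it. A standard remedy is to weight the treated units so that their
covariates mimic those of the target. Minimax linear estimators choose the weights that minimize
the worst case mean squared error over a model for the regression function
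\citep{donoho,armstrong,kallus}. Because they trade bias against variance, it is not evident that
their bias can be left out of a confidence interval.

\citet{hmz}, hereafter HMZ, showed that it can when the model is the unit ball of a reproducing
kernel Hilbert space (RKHS). Their main theorem, stated in their Section 3.2, says that the
estimator is asymptotically linear with the efficient influence function. Its proof has two parts.
For the bias, they pass by duality to kernel ridge regression and combine the operator
concentration bound of \citet{fischer}, the local Rademacher bound of \citet{mendelson}, and
approximation results in a scale of interpolation spaces. For the noise, they obtain convergence
of the weights from Theorem 2 of \citet{hw}, which rests on a further empirical process argument.

The closest later result we know of is due to \citet{kong}, who treats general convex models under
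Donsker conditions. It assumes that the Riesz representer lies in a multiple of the model, which
HMZ do not. Other related results have different conclusions. \citet{kallus} compares the optimal
weights with inverse propensity weights, an elementary argument that gives bias $O_p(n^{-1/2})$
where we need $o_p(n^{-1/2})$. \citet{mou} obtain risk bounds for kernel estimators that are
optimal up to constant factors. \citet{han} use the geometry of least squares to study sieve
imputation under growth and product rate conditions. \citet{mourtada} bound the prediction risk
of ridge regression without concentration inequalities, and we share their strategy of working
with expectations.

In this paper, we prove the theorem of HMZ by treating bias and noise together. The weights are
an orthogonal projection. As a result, their squared imbalance and their squared distance from the
inverse propensity weights add up to the squared lengths of two orthogonal vectors. The first
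vector is short because the RKHS is dense. The second is short because almost every unit has many
treated neighbours. The whole proof is in Appendices~\ref{app:finite} and~\ref{app:asymptotic},
and it invokes none of the results just cited. Appendix~\ref{app:extra}, on which the main theorem
does not depend, uses the same bound to recover the higher order rates of HMZ and their extension
to a varying tuning parameter.

\section{Framework}

\subsection{The Estimand}

Each unit has covariates $X_i$, a treatment $W_i$, an outcome $Y_i$, and an indicator
$T_i=T(X_i,W_i)$ of membership in the target group. We write $Z_i=\mathbb{I}(W_i=0)$, call a unit
treated if $Z_i=1$, and drop the subscript for a generic unit. Let $p_Z=\pr(Z=1)$ and
$p_T=\pr(T=1)$. The estimands are
\[
\psi=\E\{Tm_0(X)\}\quad\text{and}\quad \mu_0=\psi/p_T,\qquad\text{where}\quad
m_0(x)=\E(Y\mid X=x,W=0).
\]

\subsection{The Estimator}
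\label{sec:estimator}

Given an RKHS $\hh$ and $\sigma>0$, the minimax linear estimator is
$\hat\psi_{ML}=n^{-1}\sum_{i=1}^n Z_i\hgamma_iY_i$, where
\begin{equation}
\label{eq:weights}
\hgamma=\argmin_{\gamma\in\R^n}\ I^2(\gamma)+\frac{\sigma^2}{n^2}\sum_{i=1}^n\gamma_i^2,\qquad
I(\gamma)=\sup_{\norm{f}_{\hh}\le1}\frac1n\sum_{i=1}^n(Z_i\gamma_i-T_i)f(X_i).
\end{equation}
The minimizer is unique, and $\hgamma_i=0$ whenever $Z_i=0$. We compare it with the inverse
propensity weights $\gamma_i^\star=Z_ig(X_i)$, where $g\ge0$ satisfies
\begin{equation}
\label{eq:g}
\pr(T=1\mid X)=g(X)\pr(Z=1\mid X).
\end{equation}
Equivalently, the residual $\eta_i=T_i-\gamma_i^\star$ has mean zero given $X_i$. With
$\varepsilon_i=Z_i\{Y_i-m_0(X_i)\}$, the error decomposes, as in HMZ, into a linear term and a
remainder:
\begin{equation}
\label{eq:decomposition}
\begin{gathered}
\hat\psi_{ML}-\psi=\frac1n\sum_{i=1}^n\iota_i+R_n,\qquad
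\iota_i=T_im_0(X_i)-\psi+\gamma_i^\star\varepsilon_i,\\
R_n=\frac1n\sum_{i=1}^n(\hgamma_i-T_i)m_0(X_i)
   +\frac1n\sum_{i=1}^n(\hgamma_i-\gamma_i^\star)\varepsilon_i.
\end{gathered}
\end{equation}
Both parts of $R_n$ are controlled by the single quantity
\[
\Delta_n=nI^2(\hgamma)+\frac{\sigma^2}{n}\sum_{i=1}^n(\hgamma_i-\gamma_i^\star)^2.
\]

\subsection{Reproducing Kernel Hilbert Spaces}

We need only the reproducing property: for each $x$ there is $K_x\in\hh$ with
$f(x)=\langle K_x,f\rangle_{\hh}$ for all $f\in\hh$. The kernel is
$K(x,x')=\langle K_x,K_{x'}\rangle_{\hh}$. By Cauchy--Schwarz,
\begin{equation}
\label{eq:imbalance}
nI(\gamma)=\Big\lVert\sum_{i=1}^n(T_i-Z_i\gamma_i)K_{X_i}\Big\rVert_{\hh}.
\end{equation}

\section{Main Results}

\subsection{Setting}
\label{sec:setting}

The observations are independent and identically distributed, $p_Z>0$, and $P_Z$ denotes the law
of $X$ given $Z=1$. We assume the following throughout.
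\begin{enumerate}
\item[(a)] $\hh$ is a separable RKHS of measurable functions, it is dense in $L_2(P_Z)$, and
$K(x,x)\le\bar K<\infty$ for all $x$.
\item[(b)] Equation \eqref{eq:g} holds with $g\in L_2(P_Z)$.
\item[(c)] $\var(Y\mid X,W=0)\le\bar v<\infty$. The bound $\bar v$ need not be known or related
to $\sigma$.
\end{enumerate}
HMZ work under all three. Their space has a countable Mercer basis, so it is separable, and their
$g$ is bounded. They do not repeat (c) in the statement of their theorem, but it enters in their
Section 2.2 and in the use of Chebyshev's inequality in their Appendix D.3. Without any condition
on the noise the conclusion is false; see Appendix~\ref{app:noise}.

\subsection{Asymptotic Results}

\begin{theorem}
\label{thm:asymptotic}
If $m_0\in\hh$, then for every fixed $\sigma>0$ we have $n\E(R_n^2)\to0$. In particular,
\begin{equation}
\label{eq:linear}
\hat\psi_{ML}-\psi=n^{-1}\sum_{i=1}^n\iota_i+o_p(n^{-1/2}).
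\end{equation}
If also $p_T>0$, then with $\hat p_T=n^{-1}\sum_{i=1}^nT_i$,
\begin{equation}
\label{eq:linear-ratio}
\hat p_T^{-1}\hat\psi_{ML}-\mu_0=n^{-1}\sum_{i=1}^n\iota_i'+o_p(n^{-1/2}),\qquad
\iota_i'=\frac{T_i\{m_0(X_i)-\mu_0\}+\gamma_i^\star\varepsilon_i}{p_T}.
\end{equation}
\end{theorem}

The expansions \eqref{eq:linear} and \eqref{eq:linear-ratio} are the conclusions of the theorem of
HMZ. With the central limit theorem and any consistent estimate of $\var(\iota'_i)$, they justify
the usual normal interval. HMZ assume in addition that the covariate space is compact, that $g$ is
bounded, that an interpolation space between $\hh$ and $L_2(P_Z)$ embeds in $L_\infty(P_Z)$, and
that either $m_0$ is smoother than $\hh$ requires or $g$ has some positive smoothness. None of
these conditions is needed.

\subsection{Finite Sample Results}

Theorem~\ref{thm:asymptotic} follows from a bound on $\Delta_n$ in terms of two approximation
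errors,
\begin{align*}
A_n&=\inf_{h\in\hh}\Big(\E[Z\{g(X)-h(X)\}^2]+\frac{\sigma^2}{n}\norm{h}_{\hh}^2\Big),\\
r_k(x)&=\E\min_{w\in\R^k}\Big(\Big\lVert K_x-\sum_{i=1}^kZ_iw_iK_{X_i}\Big\rVert_{\hh}^2
        +\sigma^2\sum_{i=1}^kw_i^2\Big).
\end{align*}
The first measures how well $\hh$ approximates $g$, and a version of it appears in \citet{hw}. The
second measures how well $k$ units can be weighted to imitate the single point $x$. It is the
expected posterior variance of Gaussian process regression \citep[see][]{kanagawa}, though we do
not use this fact.

\begin{theorem}
\label{thm:finite}
For every $n\ge2$ and $\sigma>0$,
\begin{equation}
\label{eq:bound}
\E(\Delta_n)\le B_n,\qquad\text{where}\quad B_n=\sigma^2A_n+2\E\{\eta^2r_{\half}(X)\}.
\end{equation}
For fixed $\sigma$, $B_n$ decreases to zero as $n\to\infty$.
\end{theorem}

The devices in the proof are familiar. Viewing penalized least squares as a projection in a
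product space is classical. We split the sample as in cross-fitting \citep{schick}, although only
in the analysis. We bound $r_k(x)$ using the observations near $x$, as \citet{lederer} do for the
posterior variance, and such observations exist by the argument of \citet{cover}. Our contribution
is to connect these devices to $\Delta_n$ through the identity \eqref{eq:pythagoras} below.

\subsection{Bias-aware confidence intervals}

A bias-aware interval widens the usual one by a fixed multiple of $I(\hgamma)$. HMZ show that this
addition is negligible if $g$ has some smoothness or if $\sigma\to0$.
Theorem~\ref{thm:finite} gives $n\E\{I^2(\hgamma)\}\to0$, so it is negligible with neither
condition.

\subsection{Adaptivity}
\label{sec:adaptivity}

HMZ also show that additional smoothness reduces the bias, and they allow $\sigma$ to vary with
$n$. To state such results we adopt their spectral setting, for this subsection and
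Appendix~\ref{app:extra} only. The operator $Lf=\int f(x)K_x\,dP_Z(x)$ has eigenvalues
$\mu_1,\mu_2,\ldots$ with $\sum_j\mu_j\le\bar K$, its eigenfunctions $\phi_j$ are an orthonormal
basis of $L_2(P_Z)$, and the functions $\mu_j^{1/2}\phi_j$ are an orthonormal basis of $\hh$. For
$f=\sum_jf_j\phi_j$, let $\norm{f}_s^2=\sum_j\mu_j^{-s}f_j^2$, so that $\norm{\cdot}_0$ and
$\norm{\cdot}_1$ are the norms of $L_2(P_Z)$ and $\hh$. Let $I_s$ be the imbalance in
\eqref{eq:weights} with the supremum taken over $\norm{f}_s\le1$. For $\kappa_m\in[1,2]$ and
$\kappa_g\in[0,1]$, put
\[
\kappa=\min(\kappa_m+\kappa_g,2),\qquad \lambda=\sigma^2/(np_Z).
\]

\begin{proposition}
\label{prop:rates}
Suppose $g\le G$ and $\norm{g}_{\kappa_g}<\infty$. If $n\ge2$, $\sigma\ge\sigma_0>0$ and
$\lambda\le1$, then for a constant $C$ depending only on $G$, $\bar K$, $p_Z$ and $\sigma_0$,
\[
\E\{I_{\kappa_m}^2(\hgamma)\}\le
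C\Big\{n^{-1}\lambda^{\kappa_m-1}\sum_j\min(\mu_j,\lambda)+\lambda^{\kappa}\norm{g}_{\kappa_g}^2\Big\}.
\]
\end{proposition}

This recovers the rates, though not the constants, of the finite sample bound derived in
Appendix C of HMZ. The first term has the order of the square of theirs. In the second, their
derivation gives the exponent $\kappa_m+\kappa_g(2-\kappa_m)$, which is at most $\kappa$. (The
exponent displayed in their Section 3.3 differs from the derived one by a sign.)

\begin{proposition}
\label{prop:sigma}
Suppose $g$ is bounded, $\norm{g}_{\kappa_g}$ and $\norm{m_0}_{\kappa_m}$ are finite, and
$\sum_j\mu_j^\alpha\phi_j^2\le c_\alpha<\infty$ holds $P_Z$-almost everywhere for some
$\alpha\in(0,1)$. Then the conclusions of Theorem~\ref{thm:asymptotic} hold for any sequence
$\sigma=\sigma_n$ satisfying $n^{1+\epsilon-1/\alpha}\le\sigma^2=o(n^{1-1/\kappa})$ for some
$\epsilon>0$.
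\end{proposition}

The condition on $\sum_j\mu_j^\alpha\phi_j^2$ is the embedding condition of HMZ, and this range of
$\sigma$ covers both cases of Assumption 3 in their Appendix D.

\appendix

\section{A Proof of Theorem~\ref{thm:finite}}
\label{app:finite}

\subsection{Characterizing $\Delta_n$}

Make $\R^n\times\hh$ a Hilbert space with $\norm{(w,f)}^2=\sigma^2\sum_iw_i^2+\norm{f}_{\hh}^2$.
For $S\subseteq\{1,\ldots,n\}$, let $\Pi_S$ be the orthogonal projection onto the finite
dimensional subspace
\[
\vv_S=\Big\{\Big(w,\sum_iw_iK_{X_i}\Big): w_i=0\text{ unless }i\in S\text{ and }Z_i=1\Big\}.
\]
We omit the subscript when $S$ is the whole sample. Consider the vectors
\[
t=\Big(0,\sum_iT_iK_{X_i}\Big),\qquad a=(\gamma^\star,0),\qquad b=\Big(0,\sum_i\eta_iK_{X_i}\Big).
\]
By \eqref{eq:imbalance}, problem \eqref{eq:weights} asks for the point of $\vv$ nearest to $t$, so
$\Pi t=(\hgamma,\sum_i\hgamma_iK_{X_i})$. Also
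$t+a-b=(\gamma^\star,\sum_i\gamma_i^\star K_{X_i})$ lies in $\vv$, so $(1-\Pi)t=(1-\Pi)(b-a)$.
Therefore
\[
\Big(\gamma^\star-\hgamma,\ \sum_i(T_i-\hgamma_i)K_{X_i}\Big)=a+(1-\Pi)t=\Pi a+(1-\Pi)b.
\]
The squared norm of the left side is $n\Delta_n$, and the last two terms are orthogonal. Thus
\begin{equation}
\label{eq:pythagoras}
n\Delta_n=\norm{\Pi a}^2+\norm{(1-\Pi)b}^2.
\end{equation}

\subsection{Bounding the two terms}

For any $h\in\hh$, the reproducing property shows that $y=(\{Z_ih(X_i)\}_{i\le n},-\sigma^2h)$ is
orthogonal to $\vv$. Hence
\[
\norm{\Pi a}^2=\norm{\Pi(a-y)}^2\le\norm{a-y}^2
=\sigma^2\sum_iZ_i\{g(X_i)-h(X_i)\}^2+\sigma^4\norm{h}_{\hh}^2.
\]
Taking the expectation and then the infimum over $h$ gives $\E\norm{\Pi a}^2\le n\sigma^2A_n$.

For the second term, split the indices into fixed halves $S$ and $S'$, each of size at least
$\half$. Let $d_i=(1-\Pi_{S'})(0,K_{X_i})$ for $i\in S$ and $d_i=(1-\Pi_S)(0,K_{X_i})$ for
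$i\in S'$. Each $d_i$ differs from $(0,K_{X_i})$ by an element of $\vv$, so
\[
\norm{(1-\Pi)b}^2=\Big\lVert(1-\Pi)\sum_i\eta_id_i\Big\rVert^2
\le2\Big\lVert\sum_{i\in S}\eta_id_i\Big\rVert^2+2\Big\lVert\sum_{i\in S'}\eta_id_i\Big\rVert^2.
\]
Condition on all the covariates and on the treatments in $S'$. For $i\in S$, the $d_i$ are then
fixed and the $\eta_i$ are independent with mean zero, so the cross terms in the first sum vanish
in expectation. By definition $\E\norm{(1-\Pi_{S'})(0,K_x)}^2=r_{|S'|}(x)$, and the halves are
independent, so
\[
\E\Big\lVert\sum_{i\in S}\eta_id_i\Big\rVert^2=\sum_{i\in S}\E(\eta_i^2\norm{d_i}^2)
=|S|\E\{\eta^2r_{|S'|}(X)\}.
\]
The same holds with the halves exchanged. Since extra units may be given weight zero, $r_k$ is
nonincreasing in $k$. Thus $\E\norm{(1-\Pi)b}^2\le2n\E\{\eta^2r_{\half}(X)\}$, and
\eqref{eq:bound} follows from \eqref{eq:pythagoras}.

\subsection{Convergence of the bound}

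Both terms of $B_n$ are nonincreasing in $n$, and $A_n\to0$ because $\hh$ is dense in $L_2(P_Z)$.

Call $x$ typical if $\pr(Z=1,\ \norm{K_X-K_x}_{\hh}<\delta)>0$ for every $\delta>0$. Fix a typical
$x$, a number $\delta>0$ and an integer $J\ge1$. With probability tending to one as $k\to\infty$,
the first $k$ units include $J$ treated units with $\norm{K_{X_i}-K_x}_{\hh}<\delta$. Giving each
of these weight $1/J$ bounds the minimum in $r_k(x)$ by $\delta^2+\sigma^2/J$. Zero weights always
bound it by $\bar K$. So $\limsup_kr_k(x)\le\delta^2+\sigma^2/J$, and as $\delta$ and $J$ are
arbitrary, $r_k(x)\to0$.

The set $N$ of atypical points is $P_Z$-null: by separability, $\{K_x:x\in N\}$ is covered by
countably many balls, each of which contains $K_X$ with probability zero given $Z=1$. By
\eqref{eq:g}, $\E\{|\eta|\,\mathbb{I}(X\in N)\}\le2\E\{Zg(X)\mathbb{I}(X\in N)\}=0$. Hence
$\eta^2r_k(X)\to0$ almost surely. This sequence is dominated by $\bar K\eta^2$, which is integrable
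by (b), so $B_n\to0$. \qed

\section{Proof of Asymptotic Results}
\label{app:asymptotic}

We prove Theorem~\ref{thm:asymptotic}. Given $(X_i,W_i)_{i\le n}$, the weights are fixed and the
$\varepsilon_i$ are independent with mean zero and variance at most $\bar v$. The first term of
$R_n$ in \eqref{eq:decomposition} is fixed as well, and its absolute value is at most
$\norm{m_0}_{\hh}I(\hgamma)$. By Theorem~\ref{thm:finite},
\begin{equation}
\label{eq:remainder}
n\E(R_n^2)\le\norm{m_0}_{\hh}^2\,n\E\{I^2(\hgamma)\}
+\frac{\bar v}{n}\sum_{i=1}^n\E\{(\hgamma_i-\gamma_i^\star)^2\}
\le\max\Big(\norm{m_0}_{\hh}^2,\frac{\bar v}{\sigma^2}\Big)B_n\to0.
\end{equation}
This proves the first claim and \eqref{eq:linear}. Next, $\iota_i+\psi-T_i\mu_0=p_T\iota_i'$, so
when $\hat p_T>0$,
\[
\hat p_T^{-1}\hat\psi_{ML}-\mu_0=\frac{p_T}{\hat p_T}\cdot\frac1n\sum_{i=1}^n\iota_i'+\frac{R_n}{\hat p_T}.
\]
The $\iota_i'$ have mean zero, and they have finite variance by (b), (c) and the boundedness of
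$m_0$. Their average is therefore $O_p(n^{-1/2})$. As $\hat p_T\to p_T>0$ in probability,
\eqref{eq:linear-ratio} follows. \qed

\section{Proofs of Additional Results}
\label{app:extra}

In the next two proofs $g\le G$. Since $\eta^2\le T+Zg(X)^2$, equation \eqref{eq:g} gives
\begin{equation}
\label{eq:change}
\E\{\eta^2r_k(X)\}\le G(1+G)p_Z\int r_k\,dP_Z.
\end{equation}
We bound $r_k$ using Monte Carlo weights of the kind used in kernel quadrature \citep{bach}.

\subsection{Proof of Proposition~\ref{prop:rates}}

Write $\lesssim$ for inequality up to a constant of the permitted kind, and let
\[
D=(n\lambda)^{-1}\sum_j\min(\mu_j,\lambda)+\lambda^{\kappa_g}\norm{g}_{\kappa_g}^2.
\]
We first show that $B_n\lesssim\sigma^2D$. The function $h=\sum_{\mu_j\ge\lambda}g_j\phi_j$
satisfies
\begin{equation}
\label{eq:truncation}
A_n/p_Z\le\norm{g-h}_0^2+\lambda\norm{h}_1^2=\sum_j\min(1,\lambda/\mu_j)g_j^2\le D.
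\end{equation}
In $r_k(x)$ with $k=\half\ge n/3$, take $w_i=Z_iq(X_i)/(kp_Z)$ for
$q=\sum_{\mu_j\ge\lambda}\phi_j(x)\phi_j$. Then $\sum_iw_iK_{X_i}$ has mean $Lq$, and
$K_x=\sum_j\mu_j\phi_j(x)\phi_j$. Separating squared bias from variance gives
\[
r_k(x)\le\norm{K_x-Lq}_1^2+\frac{\bar K+\sigma^2}{kp_Z}\norm{q}_0^2
\lesssim\sum_j\min(\mu_j,\lambda)\phi_j(x)^2.
\]
With \eqref{eq:change} and \eqref{eq:truncation}, this proves $B_n\lesssim\sigma^2D$.

Now let $\hat g=\sigma^{-2}\sum_i(T_i-\hgamma_i)K_{X_i}$. The imbalance in a function $f$ is
$-p_Z\lambda\langle\hat g,f\rangle_{\hh}$, so $I_s(\hgamma)=p_Z\lambda\norm{\hat g}_{2-s}$ for
$s\in[1,2]$. Taking $s=1$ and applying Theorem~\ref{thm:finite} gives
$\lambda\E\norm{\hat g}_1^2\lesssim D$.

To bound $\norm{\hat g-g}_0$ we add an independent unit $(X,W)$ and use exchangeability, as
\citet{mourtada} do. Let $c$ be its weight in the problem with $n+1$ units and the same $\sigma$,
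and let $\rho=\norm{(1-\Pi)(0,K_X)}^2\le\bar K$. Suppose $Z=1$, and minimize over the first $n$
weights. Since $(1-\Pi)t=(-\hgamma,\sigma^2\hat g)$, we find that $c$ minimizes
\[
\sigma^2c^2+\norm{(1-\Pi)\{t+(T-c)(0,K_X)\}}^2
=\sigma^2c^2+2\sigma^2(T-c)\hat g(X)+\rho(T-c)^2+\text{const}.
\]
Setting the derivative to zero yields
\[
\hat g(X)-g(X)=(1+\rho/\sigma^2)\{c-g(X)\}-\rho\eta/\sigma^2.
\]
By exchangeability and Theorem~\ref{thm:finite},
$\E[Z\{c-g(X)\}^2]\le B_{n+1}/\sigma^2\le B_n/\sigma^2$. Also
$\E(\rho^2\eta^2)\le\bar K\E\{\eta^2r_n(X)\}\le\bar KB_n$. Therefore
$\E\norm{\hat g-g}_0^2\lesssim D$.

Finally, let $s=2-\kappa_m\in[0,1]$. As $(\lambda/\mu_j)^s\le1+\lambda/\mu_j$, we have
$\lambda^s\norm{f}_s^2\le\norm{f}_0^2+\lambda\norm{f}_1^2$. The two bounds on $\hat g$ and
\eqref{eq:truncation} thus give $\E\norm{\hat g-h}_s^2\lesssim\lambda^{-s}D$. Because $h$ involves
only eigenvalues in $[\lambda,\bar K]$, $\norm{h}_s^2\lesssim\lambda^{\kappa-2}\norm{g}_{\kappa_g}^2$.
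Hence
\[
\E\{I_{\kappa_m}^2(\hgamma)\}=p_Z^2\lambda^2\E\norm{\hat g}_s^2
\lesssim\lambda^{\kappa_m}D+\lambda^\kappa\norm{g}_{\kappa_g}^2,
\]
which implies the claim since $\lambda^{\kappa_m+\kappa_g}\le\lambda^\kappa$. \qed

\subsection{Proof of Proposition~\ref{prop:sigma}}

The conditions on $\sigma$ give $n\lambda^\kappa\to0$ and $n\lambda^\alpha\ge n^{\alpha\epsilon}$.
We first show that $B_n/\sigma^2\to0$. We do so by repeatedly correcting the error of Monte Carlo
weights with fresh units, an idea taken from the golfing scheme of \citet{gross}.

For $u\in\hh$, let $q=(L+\lambda)^{-1}u$ and define a Hilbert norm by
\[
|u|_\lambda^2=\sum_j\frac{\lambda u_j^2}{\mu_j(\mu_j+\lambda)}=\lambda\norm{q}_0^2+\norm{\lambda q}_1^2.
\]
Then $\norm{u}_1^2\le(1+\bar K/\lambda)|u|_\lambda^2$, and for $P_Z$-almost every $x$,
\[
|K_x|_\lambda^2\le\sum_j\min(\mu_j,\lambda)\phi_j(x)^2\le c_\alpha\lambda^{1-\alpha}.
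\]
On a block of $\ell$ units, take $w_i=Z_iq(X_i)/(\ell p_Z)$. Then
$u-\sum_iw_iK_{X_i}=\lambda q+u'$, where $u'=Lq-\sum_iw_iK_{X_i}$ is a sum of independent centred
terms. We have
\[
\norm{\lambda q}_1^2\le|u|_\lambda^2,\qquad
\sigma^2\E\sum_iw_i^2\le\frac n\ell|u|_\lambda^2,\qquad
\E|u'|_\lambda^2\le\theta|u|_\lambda^2\quad\text{for}\quad\theta=\frac{c_\alpha}{\ell p_Z\lambda^\alpha}.
\]
Start from $u=K_x$ and apply this step to $M$ disjoint blocks of size $\ell=\lfloor n/(2M)\rfloor$,
each time replacing $u$ by $u'$ and conditioning on the earlier blocks. As
$\theta=O(n^{-\alpha\epsilon})$ and $1/\lambda\le n^{1/\alpha}$, we can fix $M$ so that
$(1+\bar K/\lambda)\theta^M\to0$.

For the combined weights, $K_x-\sum_iw_iK_{X_i}$ is the sum of the $M$ vectors $\lambda q$ and the
last $u'$. For large $n$, each of these has expected squared $\hh$-norm at most $|K_x|_\lambda^2$.
So, uniformly over $P_Z$-almost all $x$,
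\[
r_{\half}(x)\le\{(M+1)^2+Mn/\ell\}|K_x|_\lambda^2=O(\lambda^{1-\alpha}).
\]
Now $\lambda^{1-\alpha}/\sigma^2=1/(p_Zn\lambda^\alpha)\to0$, and $A_n\to0$ because $\lambda\to0$.
By \eqref{eq:change}, $B_n/\sigma^2\to0$.

The noise term in \eqref{eq:remainder} is at most $\bar vB_n/\sigma^2$, so it vanishes. Along the
$n$ with $\sigma\le1$, the bias term is at most $\norm{m_0}_{\hh}^2B_n/\sigma^2$ and vanishes too.
Along the other $n$, we bound it instead by $\norm{m_0}_{\kappa_m}^2n\E\{I_{\kappa_m}^2(\hgamma)\}$.
By Proposition~\ref{prop:rates} with $\sigma_0=1$, this is
$O\{\sum_j\min(\mu_j,\lambda)+n\lambda^\kappa\}=o(1)$. Thus $n\E(R_n^2)\to0$, and the rest of
Appendix~\ref{app:asymptotic} applies unchanged. \qed

\subsection{The condition on the noise}
\label{app:noise}

Condition (c) cannot simply be deleted, here or in HMZ. On the compact space
$\{0\}\cup\{1/j:j\ge1\}$, let $\pr(X=1/j)=1/\{j(j+1)\}$, let $K(1/j,1/j)=2^{-j}$, and let $K$
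vanish elsewhere. Take $T=1$ and $\sigma=1$. Let $X$, $Z$ and $Y$ be independent, with $Z$ a fair
coin and $Y$ symmetric stable of index $3/2$. Then $m_0=0$, $g=2$, and the embedding condition
holds for every $\alpha\in(0,1)$.

If $n_j$ units lie at $1/j$ and $z_j$ of them are treated, each of the latter has weight
$n_j/(z_j+2^j)$, which is at most $1$ when $2^j\ge n$. So with probability tending to one,
$|\hgamma_i-\gamma_i^\star|\ge1$ for at least a constant multiple of $n/\log n$ units. Given the
design, $n^{1/2}R_n$ is then symmetric stable with scale at least a constant multiple of
$n^{-1/2}(n/\log n)^{2/3}$. This tends to infinity, so \eqref{eq:linear} fails.

\end{document}
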